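# Can the Trace Rate of Gaussian Sketching Be Proved with One Quadratic?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Gaussian Sketched Gradient Descent (GSGD). Its main guarantee, due to Wang, Ye, Dai and Tsang (2024), is a linear rate governed by the trace of the smoothness matrix. We give a shorter, self-contained proof. The change of the whole Lyapunov function is bounded by one quadratic polynomial in the gradient estimator, and we average this polynomial once. Neither the estimator nor the control variate needs a moment lemma of its own. We recover the theorem with its original assumptions, stepsize and Lyapunov function, and with a slightly better constant. The same argument covers the two composite theorems of that paper, one of which needs a correction.

## 1. Introduction

Gradient sketching methods minimize a function while observing only random linear measurements of its gradient. They apply to problems of the form

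$$\min_{x\in\mathbb R^d} F(x)\overset{def}{=}f(x)+\varphi(x), \tag{1}$$

where $f$ is $\mathbf M$-smooth and $\mu$-strongly convex, and $\varphi$ is proper, closed and convex.

GSGD (Wang et al., 2024) takes one Gaussian measurement per iteration. It keeps a control variate $h_k$ and moves along an unbiased gradient estimator $g_k$. The main theorem of that paper, Theorem 4.3, treats $\varphi=0$. It gives the complexity $\mathcal O\big(\frac{\mathrm{tr}(\mathbf M)}{\mu}\log\frac1\varepsilon\big)$, which coordinate methods obtain through importance sampling.

The published proof studies $g_k$ and $h_k$ separately and then balances the two estimates. Gradient descent needs much less: one shows a decrease proportional to a squared norm, and then that this squared norm dominates the error. Can GSGD be analysed in the same two steps? We show that it can.

### 1.1. Literature Review

We first review the existing proofs and then identify the ideas that we borrow.

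Hanzely et al. (2018) introduce SEGA and use a Lyapunov function consisting of the objective gap plus a squared norm of $h_k$. Their analysis pairs a second moment bound for $g_k$ with a recursion for $h_k$. Their trace bound, like their simplified analysis, is for coordinate sketches. Gorbunov et al. (2020) take such a pair of inequalities as the hypotheses of a general theorem. GSGD is also a one-node instance of DIANA (Mishchenko et al., 2019) in the general form analysed by Condat & Richtárik (2022). That analysis uses a scalar smoothness constant $L$ and yields $dL/\mu$ in place of $\mathrm{tr}(\mathbf M)/\mu$. Di et al. (2024) study the Gaussian control variate for finite sums, again through separate recursions. Yue et al. (2023), Ye et al. (2025) and Omiya et al. (2026) prove trace bounds for methods without a control variate.

The closest work is Wang et al. (2024) itself, which contains the only proof of its main theorem known to us. That proof quotes the formula of Magnus (1978) for a product of two Gaussian quadratic forms. It applies the formula once to bound $\mathbb E\|g_k\|_{\mathbf M}^2$ and again to compute $\mathbb E\|h_{k+1}\|^2$. It then combines the two lemmas and tracks a different contraction factor for each part of the Lyapunov function.

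Our individual ingredients are known. The Lyapunov functions are those of Wang et al. The affine relation between $g_k$ and $h_{k+1}$ goes back to Eq. (6) of Hanzely et al. (2018). The completed square in Eq. (9) below also underlies Lemma 4.2 of Wang et al. and the analysis of DIANA. Our Lemma 4.1 is a classical Gaussian covariance calculation, which we prove in full. The two-step pattern is that of Polyak (1963); see also Karimi et al. (2016). What we add is an arrangement that makes the separate estimates unnecessary.

Our contributions are the following.

- We prove the main theorem by averaging a single quadratic. The resulting decrease is proportional to $\|\nabla f(x_k)\|^2+\|h_k\|^2$, which dominates the entire Lyapunov function, so only one contraction factor appears.
- Our only lemma follows from symmetry and the scalar moments $\mathbb E u_1^2=1$ and $\mathbb E u_1^4=3$. It also serves for composite problems. It therefore replaces Magnus's formula and all five moment lemmas of Wang et al. (Lemmas 4.1, 4.2, 4.6, 4.7 and 4.13).
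- We recover their Theorem 4.9 exactly. We show that their Theorem 4.14 is false as stated and prove a corrected version.

## 2. Notation and Assumptions

For symmetric $\mathbf A\succeq0$, write $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$. Let $x^*$ be the solution of (1). The symbol $\mathbb E_u$ denotes expectation over the current Gaussian vector, given the past.

**Assumption 2.1.** The function $f$ is differentiable and $\mathbf M$-smooth, where $\mathbf M\succ0$:

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_{\mathbf M}^2\qquad\text{for all }x,y. \tag{2}$$

**Assumption 2.2.** The function $f$ is $\mu$-strongly convex, where $\mu>0$:

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|^2\qquad\text{for all }x,y. \tag{3}$$

Put $\tau\overset{def}{=}\mathrm{tr}(\mathbf M)$. Comparing (2) with (3) shows that every eigenvalue of $\mathbf M$ is at least $\mu$. Hence

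$$d\mu\le\tau,\qquad \|v\|_{\mathbf M}^2\le\tau\|v\|^2. \tag{4}$$

Minimizing both sides of (3) over $x$ gives

$$2\mu\,\big(f(y)-\min f\big)\le\|\nabla f(y)\|^2. \tag{5}$$

The rest of this section is needed only for composite problems.

**Assumption 2.3** (Hanzely et al., 2020)**.** There is an orthogonal projection $\mathbf W\ne0$ such that $\varphi=+\infty$ outside $x_0+\mathrm{Range}(\mathbf W)$, where $x_0$ is the starting point.

Every $\varphi$ satisfies this assumption with $\mathbf W=\mathbf I_d$.

**Proposition 2.4** (Nesterov, 2004, Section 2.1; Parikh & Boyd, 2014)**.** *Let Assumptions 2.1 and 2.2 hold with $\mathbf M\preceq L\mathbf I_d$. Then, for all $x,y$,*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\}.$$

*For $\eta>0$, the map $\mathrm{Prox}_{\eta\varphi}(y)=\arg\min_v\{\varphi(v)+\frac1{2\eta}\|v-y\|^2\}$ is $1$-Lipschitz, and $x^*=\mathrm{Prox}_{\eta\varphi}(x^*-\eta\nabla f(x^*))$.*

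## 3. The Gaussian Sketched Gradient Descent Algorithm

This section recalls the method and explains why one quadratic describes a whole iteration.

### 3.1. Algorithm Description

Fix $x_0,h_0\in\mathbb R^d$ and a stepsize $\eta>0$. A random start is covered by conditioning on it. At iteration $k$, GSGD draws an independent $u\sim N(0,\mathbf I_d)$ and sets

$$\begin{aligned}
g_k&=h_k+uu^\top(\nabla f(x_k)-h_k),\\
h_{k+1}&=h_k+\frac{g_k-h_k}{d+2},\\
x_{k+1}&=\mathrm{Prox}_{\eta\varphi}(x_k-\eta g_k).
\end{aligned} \tag{6}$$

Wang et al. write the proximal parameter as $\alpha$. We take it equal to $\eta$, as their fixed point equation (20) requires. For $\varphi=0$, the last update is

$$x_{k+1}=x_k-\eta g_k. \tag{7}$$

### 3.2. One-Quadratic View

When $\varphi=0$, both $x_{k+1}$ and $h_{k+1}$ are affine functions of the same random vector $g_k$. Smoothness bounds the change of $f$ by a quadratic in $g_k$. The change of $\|h_k\|^2$ is also such a quadratic, since $h'=h+\frac{g-h}{d+2}$ implies

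$$(d+2)\big(\|h'\|^2-\|h\|^2\big)=2\langle h,g-h\rangle+\frac{\|g-h\|^2}{d+2}. \tag{8}$$

We add the two quadratics before taking any expectation. After averaging, the only cross term is removed by the identity

$$2\langle h,r\rangle+\|r\|^2=\|a\|^2-\|h\|^2,\qquad r=a-h. \tag{9}$$

## 4. Main Theoretical Results

We begin with the rule for averaging a quadratic. All proofs are in the appendices, and the main theorem uses only Appendices A and B.1.

**Lemma 4.1.** *Let $a,h\in\mathbb R^d$, $r=a-h$ and $g=h+uu^\top r$, where $u\sim N(0,\mathbf I_d)$. If $Q(y)=y^\top\mathbf By+\langle b,y\rangle+c$ with $\mathbf B$ symmetric, then*

$$\mathbb E_u[Q(g)]=Q(a)+\mathrm{tr}(\mathbf B)\|r\|^2+r^\top\mathbf Br.$$

One application of this lemma gives the main theorem.

**Theorem 4.2.** *Let $\varphi=0$ and let Assumptions 2.1 and 2.2 hold. Take $0<\eta<\frac1{5\tau}$ and define*

$$\Phi^k\overset{def}{=}f(x_k)-f(x^*)+\frac{\eta(d+2)}2\|h_k\|^2.$$

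*Then, for all $k\ge0$,*

$$\mathbb E[\Phi^k]\le\big(1-\eta\mu(1-5\eta\tau)\big)^k\,\Phi^0.$$

**Remark 4.3.** This contains Theorem 4.3 of Wang et al. at full strength. They choose $\eta=\frac1{20\tau}$ and give $\|h_k\|^2$ the weight $\eta\alpha_1(d+2)\tau$ with $\alpha_1=\frac1{2\tau}$. Their Lyapunov function is therefore exactly $\Phi^k$. At their stepsize, our factor is

$$1-\frac{3\mu}{80\tau}\ \le\ \max\Big\{1-\frac{\mu}{40\tau},\ 1-\frac3{5(d+2)}\Big\},$$

and the right-hand side is their factor $c_1$.

**Corollary 4.4.** *In the setting of Theorem 4.2, take $\eta=\frac1{20\tau}$ and $0<\varepsilon<\Phi^0$. Then $\mathbb E[f(x_K)-f(x^*)]\le\varepsilon$ whenever*

$$K\ge\frac{80\,\mathrm{tr}(\mathbf M)}{3\mu}\log\frac{\Phi^0}\varepsilon.$$

Next we allow a regularization term. A different quadratic gives the following result.

**Theorem 4.5.** *Let Assumptions 2.1–2.3 hold with $\mathbf M\preceq L\mathbf I_d$, and put $m=\mathrm{tr}(\mathbf W)$. Choose $\eta,\beta>0$ with*

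$$2(2m+3)\eta^2\le\beta\le\frac{2\eta}{3L}, \tag{10}$$

*and define*

$$\Psi^k\overset{def}{=}\|x_k-x^*\|^2+\beta(d+2)\|h_k-\nabla f(x^*)\|^2.$$

*Then, for all $k\ge0$,*

$$\mathbb E[\Psi^k]\le\max\Big\{1-\eta\mu,\ 1-\frac1{2(d+2)}\Big\}^k\,\Psi^0, \tag{11}$$

$$\mathbb E[\Psi^k]\ge\beta(d+2)\Big(1-\frac1{d+2}\Big)^k\|h_0-\nabla f(x^*)\|^2. \tag{12}$$

**Corollary 4.6.** *In the setting of Theorem 4.5, both choices below satisfy (10).*

*(i) For arbitrary $\varphi$, take $\mathbf W=\mathbf I_d$, $\eta=\frac1{2(3d+7)L}$ and $\beta=4(d+2)\eta^2$. Then*

$$\mathbb E[\Psi^k]\le\Big(1-\frac\mu{2(3d+7)L}\Big)^k\Psi^0.$$

*(ii) For general $\mathbf W$, take $\eta=\frac1{19Lm}$ and $\beta=12m\eta^2$. Then*

$$\mathbb E[\Psi^k]\le\max\Big\{1-\frac\mu{19Lm},\ 1-\frac1{2(d+2)}\Big\}^k\Psi^0.$$

**Remark 4.7.** Part (i) is Theorem 4.9 of Wang et al., with identical parameters. Part (ii) has the parameters of their Theorem 4.14, whose statement keeps only the first entry of the maximum. Their proof reaches the same maximum and then asserts that the first entry dominates. This is valid when $19Lm/\mu\ge2(d+2)$, and part (ii) then recovers their claim.

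Without a restriction, the claim is false. If $d+2>19Lm/\mu$ and $h_0\ne\nabla f(x^*)$, it contradicts (12) for large $k$. An example is $f(x)=\frac12\|x\|^2$ with $L=\mu=m=1$, $d\ge18$, and $\varphi$ the indicator function of the line $x_0+\mathrm{Range}(\mathbf W)$. The corrected bound gives the complexity $\mathcal O\big((\frac{L\,\mathrm{tr}(\mathbf W)}\mu+d)\log\frac1\varepsilon\big)$.

## 5. Conclusion and Future Work

The trace rate of GSGD follows from the same two steps as the rate of gradient descent, once the iterate and the control variate are treated together. A single covariance calculation supplies all the probability needed in both the smooth and the composite case. A natural next question is whether accelerated sketching methods admit a similarly short analysis.

## A. Proof of Lemma 4.1

*Proof.* The law of $u$ is the same in every orthonormal basis, so choose one in which $r=\|r\|e_1$. Then

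$$g-a=(uu^\top-\mathbf I_d)r=\|r\|\,\xi,\qquad \xi=(u_1^2-1,\ u_1u_2,\ \dots,\ u_1u_d)^\top.$$

The entries of $\xi$ have mean zero and variances $2,1,\dots,1$. They are uncorrelated because, for $j\ge2$, changing the sign of $u_j$ changes the sign of $\xi_j$ alone. Expanding $Q$ around $a$ therefore gives

$$\mathbb E_u[Q(g)]-Q(a)=\|r\|^2\,\mathbb E_u[\xi^\top\mathbf B\xi]=\|r\|^2\big(\mathrm{tr}(\mathbf B)+\mathbf B_{11}\big),$$

and $\|r\|^2\mathbf B_{11}=r^\top\mathbf Br$. □

## B. Proof of Main Theorems

### B.1. Proof of Theorem 4.2

*Proof.* Write $a=\nabla f(x_k)$, $h=h_k$, $g=g_k$, $r=a-h$ and $S=\|a\|^2+\|h\|^2$. By (2), (7) and (8),

$$\frac2\eta\big(\Phi^{k+1}-\Phi^k\big)\le Q(g)\overset{def}{=}-2\langle a,g\rangle+\eta\|g\|_{\mathbf M}^2+2\langle h,g-h\rangle+\frac{\|g-h\|^2}{d+2}.$$

This quadratic has $\mathbf B=\eta\mathbf M+\frac1{d+2}\mathbf I_d$. Lemma 4.1 gives

$$\begin{aligned}
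\mathbb E_u[Q(g)]&=-2\|a\|^2+2\langle h,r\rangle+\frac{1+d+1}{d+2}\|r\|^2+\eta\big(\|a\|_{\mathbf M}^2+\tau\|r\|^2+\|r\|_{\mathbf M}^2\big)\\
&\overset{(9),(4)}{\le}-S+\eta\tau\big(\|a\|^2+2\|r\|^2\big)\ \le\ -(1-5\eta\tau)S,
\end{aligned}$$

where the last step uses $\|r\|^2\le2S$.

Moreover, $S\ge2\mu\Phi^k$, by (5) and $\eta\mu(d+2)\le3\eta\tau\le1$. Hence

$$\mathbb E_u[\Phi^{k+1}]\le\big(1-\eta\mu(1-5\eta\tau)\big)\Phi^k.$$

Taking total expectations and iterating proves the theorem. □

### B.2. Proof of Theorem 4.5

*Proof.* We first reprove an observation of Hanzely et al. (2020). Let $P(y)=x_0+\mathbf W(y-x_0)$. Whenever $\varphi(v)$ is finite, Assumption 2.3 gives $\|v-y\|^2=\|v-P(y)\|^2+\|P(y)-y\|^2$. Thus $\mathrm{Prox}_{\eta\varphi}(y)=\mathrm{Prox}_{\eta\varphi}(P(y))$, and Proposition 2.4 yields

$$\|\mathrm{Prox}_{\eta\varphi}(y)-\mathrm{Prox}_{\eta\varphi}(y')\|\le\|P(y)-P(y')\|=\|y-y'\|_{\mathbf W}. \tag{13}$$

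Now center all vectors at the solution:

$$z=x_k-x^*,\quad a=\nabla f(x_k)-\nabla f(x^*),\quad h=h_k-\nabla f(x^*),\quad g=g_k-\nabla f(x^*).$$

With $r=a-h$, we still have $g=h+uu^\top r$, and (8) holds for $h'=h_{k+1}-\nabla f(x^*)$. Both $x_k$ and $x^*$ lie in $x_0+\mathrm{Range}(\mathbf W)$, so $\mathbf Wz=z$. The fixed point equation for $x^*$ and (13) give $\|x_{k+1}-x^*\|\le\|z-\eta g\|_{\mathbf W}$. Therefore

$$\Psi^{k+1}-\Psi^k\le Q(g)\overset{def}{=}-2\eta\langle z,g\rangle+\eta^2\|g\|_{\mathbf W}^2+\beta\Big(2\langle h,g-h\rangle+\frac{\|g-h\|^2}{d+2}\Big).$$

Apply Lemma 4.1 with $\mathbf B=\eta^2\mathbf W+\frac\beta{d+2}\mathbf I_d$. Using (9), and then $\mathbf W\preceq\mathbf I_d$ and $\|r\|^2\le2(\|a\|^2+\|h\|^2)$, we obtain

$$\begin{aligned}
\mathbb E_u[Q(g)]&=-2\eta\langle z,a\rangle+\beta\big(\|a\|^2-\|h\|^2\big)+\eta^2\big(\|a\|_{\mathbf W}^2+m\|r\|^2+\|r\|_{\mathbf W}^2\big)\\
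&\le-2\eta\langle z,a\rangle+\beta\big(\|a\|^2-\|h\|^2\big)+(2m+3)\eta^2\big(\|a\|^2+\|h\|^2\big)\\
&\overset{(10)}{\le}-2\eta\langle z,a\rangle+\frac\eta L\|a\|^2-\frac\beta2\|h\|^2\\
&\le-\eta\mu\|z\|^2-\frac\beta2\|h\|^2.
\end{aligned}$$

The last step is Proposition 2.4. Since $\Psi^k=\|z\|^2+\beta(d+2)\|h\|^2$, iterating proves (11).

For the lower bound, apply Lemma 4.1 to the right-hand side of (8) alone. By (9),

$$(d+2)\big(\mathbb E_u\|h'\|^2-\|h\|^2\big)=\|a\|^2-\|h\|^2\ge-\|h\|^2.$$

Iterating this inequality and discarding the nonnegative first term of $\Psi^k$ proves (12). □

## C. Proof of Main Corollaries

### C.1. Proof of Corollary 4.4

*Proof.* Theorem 4.2 and $1-t\le e^{-t}$ give $\mathbb E[f(x_K)-f(x^*)]\le\mathbb E[\Phi^K]\le e^{-3\mu K/(80\tau)}\Phi^0\le\varepsilon$. □

### C.2. Proof of Corollary 4.6

*Proof.* In case (i), we have $m=d$. Condition (10) holds because $4d+6\le4(d+2)$ and

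$$\beta=\frac{2(d+2)}{3d+7}\cdot\frac\eta L\le\frac{2\eta}{3L}.$$

Since $\mu\le L$, we also have $\eta\mu\le\frac1{2(d+2)}$. The maximum in (11) is thus $1-\eta\mu$.

In case (ii), we have $m\ge1$. Condition (10) holds because $4m+6\le12m$ and $\beta=\frac{12\eta}{19L}\le\frac{2\eta}{3L}$. The claim is then (11). □
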